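\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\mreg}{m_{\mathrm{reg}}}
\newcommand{\mnl}{m_{\mathrm{nl}}}

\title{\LARGE \bf Superset Attack Identification with Few Measurements:\\ Nonlinear Gains and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subsystem with few measured variables may be unable to locate an attack exactly, but it can still report a set of suspects that contains all attacked inputs. We study how small this set can be when at most $k$ out of arbitrarily many inputs are attacked and noise-free measurements are taken at one sampling time. To guarantee at most $k$ suspects, linear subsystems need $2k$ measurements, and so do all methods based on first-order sensitivities. We construct smooth nonlinear subsystems for which $(\pi^2/6+o(1))k\approx1.645k$ measurements suffice, with no restriction on the attack amplitudes. Conversely, every locally Lipschitz subsystem needs at least $3k/2-1$, even if its model is fully known. For $L$ suspects with $k\ll L\ll k^2$, linear subsystems need asymptotically $k^2/L$ measurements in addition to the first $k$. We prove that the best nonlinear design reduces this excess by an asymptotic factor of at least two and at most four.
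\end{abstract}

\section{INTRODUCTION}
An operator who detects an attack on a networked control system has to decide which actuators to distrust. Overlooking a compromised actuator is dangerous, whereas suspecting a healthy one mainly costs performance. It is thus natural to ask for a small superset of the attacked inputs.

We consider the setting of Braun, Albrecht and Lucia~\cite{Braun20}, where each subsystem $I$ evolves as
\begin{equation}\label{eq:dyn}
x_I^+=f_I(x_I,u_I+a,z_{\mathcal N_I}),\qquad z_I=h_I(x_I).
\end{equation}
Here $u_I\in\R^n$ is the intended input and $a\in\R^n$ is its unknown modification, written $\Delta a_I$ in~\cite{Braun20}. The coupling variables $z_I\in\R^m$ are measured, as are those of the neighbors, $z_{\mathcal N_I}$. The \emph{attack set} is $\supp(a)=\{i:a_i\ne0\}$.

Theorem~1 of~\cite{Braun20} shows that the sensitivities of~\eqref{eq:dyn} yield a superset of the attack set if the attack satisfies a smallness condition. It requires input sensitivities of full column rank, hence $m\ge n$, and it does not bound the size of the superset. Yet the case study of~\cite{Braun20} has 30 inputs and 18 coupling variables. There, dependent columns are deleted, which confines the guarantee to attacks on the retained inputs. We ask how far superset identification can be improved when all inputs may be attacked and $n$ is much larger than $m$.

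\subsection{Related Work}
The method of~\cite{Braun20} is developed further in~\cite{Braun22}, and local variants are given in~\cite{Braun23}. Limits of exact identification in linear systems are described in~\cite{Pasqualetti13,Sandberg16}. For a single linear measurement map, unique recovery of $k$-sparse vectors requires $2k$ measurements~\cite{Cohen09}. Supersets of the support have been studied for one-bit measurements~\cite{Flodin19,Mazumdar21}, where the number of measurements necessarily grows with $n$.

Below $2k$ linear measurements, the closest results concern list decoding. They are the generalized Singleton bound of Shangguan and Tamo~\cite{Shangguan20} and its attainment by generic codes~\cite{Brakensiek23}. Our linear baseline rests on the same dimension count, which we do not claim as new.

For nonlinear maps, the closest result is the generalized van Kampen--Flores theorem of Sarkaria~\cite{Sarkaria91} and Volovikov~\cite{Volovikov96}, see also~\cite{Blagojevic14}. In our terms, it provides $q$ indistinguishable attacks with disjoint attack sets of size \emph{at most} $k$. This forces only $q$ suspects, because the sets may be small. We need a bound on their size from below. We use the Euler class method of \"Ozaydin~\cite{Ozaydin87} and Volovikov, and a connectivity theorem of Joji\'c, Vre\'cica and \v{Z}ivaljevi\'c~\cite{Jojic17}. The idea of combining a Borsuk--Ulam argument with the covering dimension of the target also appears in~\cite{Karasev12}.

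\subsection{Contribution}
Suppose that at most $k$ inputs are attacked and that $n$ is large. Section~\ref{sec:lin} sets the baseline: with $m>k$ measurements, the optimal number of suspects is $k\lceil k/(m-k)\rceil$ for linear subsystems, and $C^1$ subsystems with sensitivities in general position cannot do better.

The two main results concern general nonlinear subsystems. In Section~\ref{sec:con} we construct smooth measurement functions that beat the baseline. They allow many attack sets to be confused only if these sets are small. In Section~\ref{sec:low} we prove a lower bound for all locally Lipschitz subsystems, in the form of a van Kampen--Flores theorem with large attack sets. To our knowledge, both results are new. Section~\ref{sec:count} derives the measurement counts stated in the abstract. It also shows that, with $2k-1$ measurements, linear subsystems must sometimes suspect $k$ healthy inputs, whereas a suitable smooth one never suspects more than two.

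\subsection{Identification Setup}\label{sec:setup}
We fix a subsystem, a sampling time and the values $x_I,u_I,z_{\mathcal N_I}$. With $\zeta_I=h_I\circ f_I$, the \emph{response} to an attack is
\[
g(a)\coloneqq\zeta_I(x_I,u_I+a,z_{\mathcal N_I})-\zeta_I(x_I,u_I,z_{\mathcal N_I}).
\]
We assume that $g$ is defined on a neighborhood $\Omega\subseteq\R^n$ of $0$ and is measured without noise. By~\eqref{eq:dyn}, no other subsystem is affected by $a$ within this step. Every map $g$ with $g(0)=0$ is a response: take $x_I^+=u_I+a$, $u_I=0$ and $h_I=g$.

Throughout, $k\ge2$ and $[n]=\{1,\dots,n\}$. We write $\|a\|_0=|\supp(a)|$ and $\Sigma_k=\{a\in\R^n:\|a\|_0\le k\}$.

\begin{definition}[Suspects]
The set of suspects for a measurement $y\in\R^m$ is
\[
U(y)\coloneqq\bigcup\{\supp(a):a\in\Omega\cap\Sigma_k,\ g(a)=y\}.
\]
The largest numbers of suspects and of healthy suspects are
\begin{align*}
\Lambda(g)&\coloneqq\max_y|U(y)|,\\
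\Phi(g)&\coloneqq\max_{a\in\Omega\cap\Sigma_k}|U(g(a))\setminus\supp(a)|.
\end{align*}
\end{definition}

A method that never misses an attacked input has to report all of $U(y)$, and a method that knows $g$ can report exactly $U(y)$. Lower bounds on $\Lambda$ and $\Phi$ therefore apply to every such method. Our lower bounds hold for every $\Omega$, and our upper bounds on $\Lambda$ and $\Phi$ hold for $\Omega=\R^n$.

\section{SUPERSET IDENTIFICATION\\ WITH SENSITIVITIES}\label{sec:lin}
Let $S=Dg(0)$ be the sensitivity matrix, with columns $S_1,\dots,S_n$. We call $g$ \emph{regular} if it is linear, or if it is $C^1$ and any $m$ columns of $S$ are linearly independent. For the response $a\mapsto Sa$ on $\R^n$ we write $\Lambda(S)$.

\begin{theorem}[Regular Responses]\label{thm:lin}
Let $m=k+c$ with $c\ge1$, and let $r=\lceil k/c\rceil$.

(a) Almost every $S\in\R^{m\times n}$ satisfies $\Lambda(S)\le rk$.

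(b) If $g$ is regular and $n\ge(2rk)^{m+1}$, then every neighborhood of $0$ contains $r$ attacks with the same response and pairwise disjoint attack sets of size exactly $k$. Hence $\Lambda(g)\ge rk$ and $\Phi(g)\ge(r-1)k$.
\end{theorem}
\begin{proof}
(a) Suppose $|U(y)|>rk$. We can successively choose $a^0,\dots,a^r\in\Sigma_k$ with $Sa^\alpha=y$ and indices $i_\alpha\in\supp(a^\alpha)$ outside all earlier attack sets. After a common rescaling, $a^0_{i_0}=1$. Fix the attack sets and the indices, for which there are finitely many choices. The equations $Sa^\alpha=y$ successively express $S_{i_0},\dots,S_{i_r}$ as rational functions of $y$, the entries of the attacks and the other columns. Thus $S$ is a smooth function of at most
\[
m+(r+1)k-1+(n-r-1)m=nm-(rc-k+1)
\]
parameters. Since $rc\ge k$, these matrices form a null set.

(b) Put $\kappa=rk$. We first find a subspace $E\subseteq\R^m$ and a set $W\subseteq[n]$ with $|W|\ge2\kappa$ such that $S_j\in E$ for all $j\in W$, while each proper subspace of $E$ contains $S_j$ for at most $|W|/(2\kappa)$ indices $j\in W$. Start with $E=\R^m$ and $W=[n]$. Whenever a proper subspace violates the last condition, pass to it and to the indices of the columns it contains. This happens at most $m$ times, so $|W|\ge n/(2\kappa)^m\ge2\kappa$. If any $m$ columns are independent, it never happens and $E=\R^m$.

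Split $[\kappa]$ into groups $J_1,\dots,J_r$ of size $k$. For $v\in E^\kappa$, define $M(v):E\times\R^\kappa\to E^r$ by
\[
M(v)(y,w)=\Big(\sum\nolimits_{i\in J_\alpha}w_iv_i-y\Big)_{\alpha=1}^r,
\]
and let $\rho$ be its maximal rank over $v\in E^\kappa$. The kernel has dimension at least $rk-(r-1)m=k-(r-1)c\ge1$, and a nonzero kernel vector has some $w_i\ne0$. Hence, for some $i$, the maximal rank is still $\rho$ after deleting the column of $w_i$. Permuting the groups and their elements shows that this holds for every $i$. For each $i$, choose a minor $p_i(v)$ of order $\rho$ that omits the column of $w_i$ and is not identically zero. It is linear in, or independent of, each single vector $v_j$.

Now choose $v_1,\dots,v_\kappa$ one at a time among the columns indexed by $W$, using distinct indices and keeping each $p_i$ nonzero as a polynomial in the remaining vectors. In each step, every $p_i$ excludes at most a proper subspace of $E$. So at most $|W|/2+\kappa-1<|W|$ indices are excluded, and the choice is possible. For the resulting $v$, deleting the column of any one $w_i$ preserves the rank $\rho$. Thus no $w_i$ vanishes identically on $\ker M(v)$, and some kernel vector has all $w_i\ne0$. Its groups define $r$ attacks $a^\alpha(w)$ on the chosen indices. After scaling, this proves the claim for linear $g$.

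In the other case $E=\R^m$, and we claim that $\rho=rm$. Since $rc\le m$, there are $r$ disjoint sets of $c$ coordinates. If group $\alpha$ consists of the $k$ unit vectors outside the $\alpha$th set, then $M$ is onto, because each coordinate is missed by at most one group and can be adjusted there through $y$. For the columns chosen above, the map
\[
(y,w)\mapsto\big(g(a^\alpha(w))-y\big)_{\alpha=1}^r
\]
therefore has the surjective derivative $M(v)$ at $0$. By the implicit function theorem, its zero set contains a curve through $0$ tangent to our kernel vector. Near $0$, the other points of this curve have all $w_i\ne0$.
\end{proof}

The bound $\Lambda(S)$ can also be attained in nonlinear subsystems under a condition of the kind used in~\cite{Braun20}. Let $\Delta z_I$ and $\Delta z_{\mathcal N_I}$ be the deviations from the nominal couplings. Let $S$ and $S^{\mathcal N}$ be the sensitivities at the nominal point with respect to $a$ and $z_{\mathcal N_I}$, and put $b=\Delta z_I-S^{\mathcal N}\Delta z_{\mathcal N_I}$. If $\zeta_I$ is $C^2$ with second partial derivatives of norm at most $K$, then by \cite[Lemma~1]{Braun20}
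\begin{equation}\label{eq:taylor}
\|b-Sa\|_2\le\tfrac K2\big(\|a\|_1+\|\Delta z_{\mathcal N_I}\|_1\big)^2.
\end{equation}

\begin{lemma}[Sensitivity-Based Rule]\label{lem:rule}
If $\Lambda(S)\le L$ with $L\ge1$, there is $\gamma>0$ such that, for all $b$ and $\varepsilon>0$, the set
\[
D=\{i:\exists\,a'\in\Sigma_k,\ |a'_i|\ge\varepsilon,\ \|b-Sa'\|_2\le\gamma\varepsilon\}
\]
has at most $L$ elements. If $a\in\Sigma_k$ satisfies~\eqref{eq:taylor} and
\begin{equation}\label{eq:small}
K\big(\|a\|_1+\|\Delta z_{\mathcal N_I}\|_1\big)^2\le2\gamma\varepsilon,
\end{equation}
then $D$ contains every $i$ with $|a_i|\ge\varepsilon$.
\end{lemma}
\begin{proof}
For sets $T_0,\dots,T_L$ of size at most $k$, consider the linear map $(a^0,\dots,a^L)\mapsto(Sa^\alpha-Sa^0)_{\alpha=1}^L$ on tuples with $\supp(a^\alpha)\subseteq T_\alpha$. Let $\sigma>0$ be a lower bound on the nonzero singular values of these finitely many maps, and put $\gamma=\sigma/(3\sqrt L)$. If $D$ contained distinct $i_0,\dots,i_L$, their witnesses would form a tuple whose image has norm at most $2\gamma\varepsilon\sqrt L$. Orthogonal projection onto the kernel moves this tuple by at most $2\varepsilon/3$, so all entries $a^\alpha_{i_\alpha}$ remain nonzero. This contradicts $\Lambda(S)\le L$. For the second claim, $a$ itself is a witness.
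\end{proof}

\begin{remark}\label{rem:sens}
A method whose only model information consists of the sensitivities and the bound $K$ must also be correct for $g(a)=Sa$. Scale the attacks of Theorem~\ref{thm:lin}(b) by $\tau\to0$, and let $\varepsilon$ be half their smallest nonzero magnitude. With $\Delta z_{\mathcal N_I}=0$, the two sides of~\eqref{eq:small} are of order $\tau^2$ and $\tau$. So for large $n$ no such method can guarantee fewer than $rk$ suspects under a condition of the form~\eqref{eq:small}, however small $\gamma>0$ is.
\end{remark}

\section{NONLINEAR SUBSYSTEMS\\ WITH SMALLER SUPERSETS}\label{sec:con}
Regular responses are costly because the confused attack sets have the full size $k$. We now spend $k$ measurements on the sorted magnitudes of the attack, which reveal its size. Each remaining measurement serves one interval of sizes. Short intervals cause little ambiguity and will be used for large attacks.

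\begin{theorem}[Size-Dependent Ambiguity]\label{thm:con}
Let $P_1,\dots,P_c$ be a partition of $[k]$ into intervals. For every $n$ there is a $C^\infty$ response $g:\R^n\to\R^{k+c}$ with the following properties. All attacks in $\Sigma_k$ with a given response have the same size $s$. If $s\in P_j$, they have at most $|P_j|$ different attack sets. In particular,
\begin{align*}
\Lambda(g)&\le\max_j\ |P_j|\cdot\max P_j,\\
\Phi(g)&\le\max_j\ (|P_j|-1)\cdot\max P_j.
\end{align*}
\end{theorem}
\begin{proof}
Let $\theta(x)=e^{-1/x}$ for $x>0$ and $\theta(x)=0$ otherwise. For $T\subseteq[n]$ with $1\le|T|\le k$, define
\[
\varphi_T(a)=\prod_{i\in T}\theta(a_i^2)\prod_{i\in T,\ l\notin T}\theta(a_i^2-a_l^2).
\]
This smooth function is positive exactly if the entries in $T$ are nonzero and strictly larger in magnitude than all others. Hence, for each $a$, at most one set $T$ of each size has $\varphi_T(a)>0$. Choose real labels $\lambda_T$ that are algebraically independent over $\mathbb Q$, and set
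\begin{equation}\label{eq:con}
\begin{aligned}
g_i(a)&=\sum_{|T|=i}\varphi_T(a),&& i\in[k],\\
g_{k+j}(a)&=\sum_{|T|\in P_j}\lambda_T\,\varphi_T(a),&& j\in[c].
\end{aligned}
\end{equation}
We have $g(0)=0$. If $\|a\|_0=s\in[k]$, then $g_s(a)=\varphi_{\supp(a)}(a)>0$ and $g_i(a)=0$ for $s<i\le k$. So the response determines $s$.

Let $s\in P_j$, write $P_j\cap[s]=\{p+1,\dots,s\}$ and put $d=s-p\le|P_j|$. Suppose that attacks $a^0,\dots,a^d$ of size $s$ have distinct attack sets and the same response $y$. For $p<i\le s$, let $T_i^\alpha$ be the set $T$ of size $i$ with $\varphi_T(a^\alpha)>0$ if $y_i>0$, and any set of size $i$ if $y_i=0$. Then $T_s^\alpha=\supp(a^\alpha)$. With $v_i=(\lambda_{T_i^\alpha})_{\alpha=0}^d\in\R^{d+1}$ and the all-ones vector $\mathbf 1$, equation~\eqref{eq:con} gives
\[
y_{k+j}\mathbf 1=\sum_{i=p+1}^s y_iv_i .
\]
As $y_s>0$, the vector $v_s$ lies in the span of $\mathbf 1,v_{p+1},\dots,v_{s-1}$. These $d$ vectors have entries in the field $F=\mathbb Q(\lambda_T:|T|<s)$, so some nonzero $\mu\in F^{d+1}$ is orthogonal to all of them. It follows that
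\[
\sum_{\alpha=0}^d\mu_\alpha\lambda_{\supp(a^\alpha)}=0.
\]
But the labels of distinct sets of size $s$ are linearly independent over $F$, which is a contradiction.
\end{proof}

\begin{remark}
The proof uses only the sets on which the nonnegative functions $\varphi_T$ are positive. It also works if $\varphi_T(a)$ is the positive part of $\min_{i\in T}|a_i|-\max_{l\notin T}|a_l|$, an empty maximum being $0$. These are the level-set weights of the Lov\'asz extension~\cite{Lovasz83}, and $g$ is then piecewise linear and positively homogeneous. The smooth version has $Dg(0)=0$, in agreement with Theorem~\ref{thm:lin}(b): the gain is invisible in the sensitivities.
\end{remark}

\section{NECESSARY CONDITIONS FOR GUARANTEED SUPERSET IDENTIFICATION}\label{sec:low}
We next show that ambiguity cannot be confined to very small attacks. Small attacks produce a low-dimensional set of measurements. This alone gives no contradiction, since $g$ may be constant on large sets. We therefore also use that each measurement implicates few inputs, so that it can be avoided by leaving these inputs unattacked. The following Mayer--Vietoris argument combines these local ways of avoiding ambiguity. Cohomology has coefficients in a fixed field.

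\begin{lemma}[Gluing]\label{lem:glue}
Let $A$ be a finite CW complex with subcomplexes $C_v\subseteq B_v\subseteq A$ for $v\in[N]$, and let $t,\nu\ge1$ be integers. Assume that

(i) each open cell of $A$ lies outside at most $t$ of the $B_v$,

(ii) $H^i(A,\bigcap_{v\in\sigma}C_v)=0$ for all $i<\nu$ and all $\sigma\subseteq[N]$ with $1\le|\sigma|\le t$.

\noindent Then, for $B=\bigcap_vB_v$, the restriction $H^i(A)\to H^i(B)$ is injective for $i\le\nu-t$.
\end{lemma}
\begin{proof}
Fix $\sigma$ as in (ii). The intersections of nonempty subfamilies of $(C_v)_{v\in\sigma}$ form a family that is closed under intersection. Every union $D$ of its members satisfies $H^i(A,D)=0$ for $i<\nu$. This follows by induction on the number of members from the exact sequence
\begin{multline*}
H^{i-1}(A,D\cap D')\to H^i(A,D\cup D')\\
\to H^i(A,D)\oplus H^i(A,D').
\end{multline*}
In particular,
\begin{equation}\label{eq:union}
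H^i\Big(A,\bigcup\nolimits_{v\in\sigma}C_v\Big)=0\quad\text{for }i<\nu.
\end{equation}

Let $\Gamma^i(A,D)$ denote the cellular $i$-cochains that vanish on $D$. For $0\le j<t$, set
\[
\mathcal B^{i,j}=\bigoplus_{|\sigma|=j+1}\Gamma^i\Big(A,\bigcup\nolimits_{v\in\sigma}B_v\Big).
\]
This is a double complex with total degree $i-j$. One differential is the coboundary. The other is the alternating sum of the inclusions obtained by deleting an element of $\sigma$. Define $\mathcal C^{i,j}$ in the same way with $C_v$ in place of $B_v$, so that $\mathcal B\subseteq\mathcal C$. Summing the components with $j=0$ gives compatible cochain maps from both total complexes to $\Gamma^*(A)$.

For fixed $i$, the complex $\mathcal B^{i,*}$ is a direct sum over the $i$-cells $\tau$ of $A$. By (i), the summand of $\tau$ is the chain complex of the full simplex with vertex set $\{v:\tau\not\subseteq B_v\}$. It is zero if $\tau\subseteq B$, and otherwise has the homology of a point. Hence the summation map $\operatorname{Tot}\mathcal B\to\Gamma^*(A,B)$ induces an isomorphism in cohomology. The natural map $H^i(A,B)\to H^i(A)$ thus factors through $H^i(\operatorname{Tot}\mathcal C)$.

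By~\eqref{eq:union}, each complex $\mathcal C^{*,j}$ has cohomology only in degrees at least $\nu$. Since $j\le t-1$, filtering by $j$ shows that $H^i(\operatorname{Tot}\mathcal C)=0$ for $i\le\nu-t$. In these degrees $H^i(A,B)\to H^i(A)$ is zero, and the exact sequence of the pair $(A,B)$ gives the claim.
\end{proof}

We will use three known facts.

(F1) Consider the simplicial complex whose faces are the $q$-tuples of pairwise disjoint subsets of a set $W$, each of size at most $k$. If $|W|\ge qk+q-1$, it is $(qk-2)$-connected \cite[Theorem~3.2]{Jojic17}.

(F2) A compact set $Y\subseteq\R^m$ with zero $t$-dimensional Hausdorff measure has covering dimension at most $t-1$. Every open cover of $Y$ then has a finite closed refinement in which no point lies in more than $t$ sets \cite[Chapters~V and~VII]{Hurewicz41}.

(F3) Let $G=(\mathbb Z/p)^\ell$ with $p$ prime, and let $V$ be a real representation of $G$ without nonzero fixed vectors. Then its mod~$p$ Euler class in $H^{\dim V}(BG;\mathbb F_p)$ is nonzero~\cite{Ozaydin87,Volovikov96}. Indeed, it is a product of nonzero elements of a polynomial subalgebra, one for each irreducible summand.

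\begin{theorem}[Large Indistinguishable Attacks]\label{thm:low}
Let $m\ge k$, let $q\ge2$ be a prime power, and assume that
\[
t\coloneqq qk-(q-1)m-1\ge1.
\]
Let $g$ be Lipschitz near $0$. If $\Lambda(g)\le L$ and $n\ge tL+qk+q-1$, then $\Omega\cap\Sigma_k$ contains $q$ attacks with the same response and pairwise disjoint attack sets of size at least $t$. In particular, every response that is Lipschitz near $0$ and has $n\ge qk^2$ inputs satisfies
\begin{equation}\label{eq:low}
\Lambda(g)\ge q\big(k-1-(q-1)(m-k)\big).
\end{equation}
\end{theorem}
\begin{proof}
Write $q=p^\ell$, $G=(\mathbb Z/p)^\ell$ and $\nu=qk-1$, and use coefficients in $\mathbb F_p$. Choose $\rho>0$ such that $g$ is defined and Lipschitz on $\{\|a\|_1\le\rho\}$.

\emph{Step 1: Configurations of attacks.}
For $W\subseteq[n]$, let $X_W$ be the set of tuples $x=(a^\alpha)_{\alpha\in G}$ of nonnegative vectors in $\Sigma_k$ that have pairwise disjoint attack sets inside $W$ and satisfy $\sum_\alpha\|a^\alpha\|_1=\rho$. This is a geometric realization of the complex in (F1), so it is $(\nu-1)$-connected if $|W|\ge qk+q-1$. Put $X=X_{[n]}$.

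The group $G$ acts on $X$ by translating the index $\alpha$. The action is free, because equal vectors with disjoint attack sets are zero. Let $Z\subseteq X$ be the compact, $G$-invariant set on which all $g(a^\alpha)$ agree, and let $\pi(x)$ be their common value. We assume for contradiction that every $x\in Z$ has a component with $\|a^\alpha\|_0\le t-1$.

\emph{Step 2: Covering the ambiguous measurements.}
By this assumption, the compact set $Y=\pi(Z)$ lies in a finite union of Lipschitz images of $(t-1)$-dimensional balls. Its $t$-dimensional Hausdorff measure is therefore zero.

For $y\in Y$, consider the compact set
\[
K_y=\pi\big(Z\cap X_{[n]\setminus U(y)}\big).
\]
It does not contain $y$: if $\pi(x)=y$, then all attack sets of $x$ lie in $U(y)$, and at least one of them is nonempty. So the sets $Y\setminus K_y$ form an open cover of $Y$. By (F2), there are a closed cover $Y_1,\dots,Y_N$ of multiplicity at most $t$ and points $y_v\in Y$ with $Y_v\cap K_{y_v}=\emptyset$. Put $Z_v=\pi^{-1}(Y_v)$ and $W_v=[n]\setminus U(y_v)$. The sets $Z_v$ are compact and $G$-invariant, they cover $Z$ with multiplicity at most $t$, and
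\begin{equation}\label{eq:avoid}
Z_v\cap X_{W_v}=\emptyset.
\end{equation}

\emph{Step 3: Gluing.}
Each point of $X$ has a neighborhood that meets at most $t$ of the $Z_v$. By the Lebesgue number lemma, we can subdivide $X$ barycentrically until the same is true of every closed simplex. Let $\widetilde B_v$ be the union of the closed simplices that miss $Z_v$. It is $G$-invariant and contains $X_{W_v}$ by~\eqref{eq:avoid}. Set
\[
A=X/G,\qquad B_v=\widetilde B_v/G,\qquad C_v=X_{W_v}/G.
\]
Condition (i) of Lemma~\ref{lem:glue} holds by construction. For (ii), let $1\le|\sigma|\le t$ and $W=\bigcap_{v\in\sigma}W_v$. Then $\bigcap_{v\in\sigma}C_v=X_W/G$ and $|W|\ge n-tL\ge qk+q-1$. Both $X$ and $X_W$ are $(\nu-1)$-connected. Hence so is the pair $(X,X_W)$, and so is the pair $(A,X_W/G)$ that it covers. This gives (ii). With $B=\bigcap_vB_v$, we conclude that
\begin{equation}\label{eq:inj}
H^d(A)\to H^d(B)\ \text{ is injective}
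\end{equation}
for $d=\nu-t=(q-1)m$. Moreover, $B$ is disjoint from $Z/G$. If $Z$ is empty, both statements hold with $B=A$.

\emph{Step 4: The Euler class.}
The representation
\[
V=\Big\{(y_\alpha)\in(\R^m)^G:\sum\nolimits_\alpha y_\alpha=0\Big\}
\]
has dimension $d$ and no nonzero fixed vector. The equivariant map
\[
x\mapsto\Big(g(a^\alpha)-\tfrac1q\sum\nolimits_\beta g(a^\beta)\Big)_{\alpha\in G}
\]
defines a section of the bundle $X\times_GV\to A$ with zero set $Z/G$. Since $X$ is $(\nu-1)$-connected and $d<\nu$, the classifying map induces an injection $H^d(BG)\to H^d(A)$. By (F3), the Euler class of the bundle is nonzero, and by~\eqref{eq:inj} its restriction to $B$ is nonzero too. But the section has no zero on $B$, so this restriction vanishes. This contradiction proves the first claim.

Finally, let $n\ge qk^2$ and suppose $\Lambda(g)<qt$. Since $t\le k-1$, the choice $L=qt$ gives
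\[
tL+qk+q-1\le q\big((k-1)^2+k+1\big)\le qk^2.
\]
The first claim then yields $\Lambda(g)\ge qt$, a contradiction. This proves~\eqref{eq:low}.
\end{proof}

\begin{remark}\label{rem:sharp}
For each $q$ and $m=k+c>k$, the size $t$ in Theorem~\ref{thm:low} is optimal up to an additive $q$. Apply Theorem~\ref{thm:con} to the interval $[t+q]$ followed by $c-1$ intervals of length $q-1$. Then $\Lambda(g)\le k^2$ for all $n$, and $q$ different attack sets can be confused only if their size is at most $t+q$.
\end{remark}

\section{NUMBER OF REQUIRED MEASUREMENTS}\label{sec:count}
For an integer $L\ge k$, let $\mnl(k,L)$ be the least $m$ such that, for every $n$, some locally Lipschitz response with $n$ inputs and $m$ measurements has $\Lambda(g)\le L$. Define $\mreg(k,L)$ in the same way for regular responses.

\begin{theorem}[Gain from Nonlinearity]\label{thm:main}
For all $L\ge k\ge2$,
\begin{equation}\label{eq:mreg}
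\mreg(k,L)=k+\Big\lceil\frac{k}{\lfloor L/k\rfloor}\Big\rceil .
\end{equation}
Moreover, the following bounds hold, and all upper bounds are achieved by $C^\infty$ responses.

(a) We have $\mreg(k,k)=2k$, whereas
\[
\tfrac32k-1\le\mnl(k,k)\le\tfrac{\pi^2}{6}k+2\sqrt k+1.
\]

(b) If $L/k\to\infty$ and $L/k^2\to0$, then $\mreg(k,L)-k=(1+o(1))k^2/L$, whereas
\[
\big(\tfrac14-o(1)\big)\frac{k^2}{L}\le\mnl(k,L)-k\le\big(\tfrac12+o(1)\big)\frac{k^2}{L}.
\]

(c) Let $m=2k-e$ with an integer $1\le e\le k/2$, and let $n$ be sufficiently large. Every regular response has $\Phi(g)\ge k$, whereas the minimum of $\Phi(g)$ over locally Lipschitz responses lies between $e-1$ and $2e$.
\end{theorem}
\begin{proof}
For $m=k$, the right-hand side of~\eqref{eq:low} is unbounded in $q$. The case $m<k$ reduces to this one by appending zero measurements. Hence $\mreg\ge\mnl>k$. By Theorem~\ref{thm:lin}, $k+c$ regular measurements suffice if and only if $\lceil k/c\rceil\le\lfloor L/k\rfloor$, which is~\eqref{eq:mreg}.

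Rearranging~\eqref{eq:low}, which is trivial when $t\le0$, gives
\begin{equation}\label{eq:mlow}
\mnl(k,L)-k\ge\frac{k-1-L/q}{q-1}
\end{equation}
for every prime power $q$. Taking $q=2$ proves the lower bound in (a). For the lower bound in (b), take a prime $q=(2+o(1))L/k$, which exists by the prime number theorem.

For the upper bounds, put $f(s)=\lfloor L/s\rfloor$ and iterate
\begin{equation}\label{eq:greedy}
k_0=k,\qquad k_j=\max\{0,\ k_{j-1}-f(k_{j-1})\}
\end{equation}
until $k_c=0$. The intervals $P_j=\{k_j+1,\dots,k_{j-1}\}$ satisfy $|P_j|\max P_j\le L$, so Theorem~\ref{thm:con} gives $\mnl(k,L)\le k+c$. It remains to estimate $c$.

In (a), the monotone function $f$ takes at most $2\sqrt k$ values on $[k]$. Hence at most $2\sqrt k$ intervals contain a jump of $f$ or are the last one. Each other interval satisfies $\sum_{s\in P_j}1/f(s)=1$. Since $x\mapsto1/\lfloor1/x\rfloor$ is nondecreasing and at most $1$ on $(0,1]$, we obtain
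\begin{align*}
c-2\sqrt k&\le\sum_{s=1}^k\frac1{\lfloor k/s\rfloor}\le1+k\int_0^1\frac{dx}{\lfloor1/x\rfloor}\\
&=1+k\sum_{i\ge1}\frac1i\Big(\frac1i-\frac1{i+1}\Big)=1+k\Big(\frac{\pi^2}6-1\Big).
\end{align*}

In (b), fix $\eta\in(0,1)$. If $k_{j-1}\ge\eta k$, then $f(k_{j-1})\le L/(\eta k)=o(k)$. Eventually such a step is not truncated at $0$, and
\[
k_{j-1}^2-k_j^2\ge2(L-k)-\frac{L^2}{\eta^2k^2}=(2-o(1))L.
\]
There are thus at most $(\frac12+o(1))k^2/L$ such steps. All later steps except the last have length at least $\lfloor L/(\eta k)\rfloor$, so there are at most $1+(\eta^2+o(1))k^2/L$ later steps. Since $k^2/L\to\infty$ and $\eta$ is arbitrary, the upper bound follows.

In (c), Theorem~\ref{thm:lin}(b) applies with $r=2$ and gives $\Phi(g)\ge k$ for regular $g$. For the upper bound, partition $[k]$ into the pairs $\{1,2\},\dots,\{2e-1,2e\}$ and $k-2e$ singletons. These are $k-e$ intervals, and Theorem~\ref{thm:con} gives $\Phi(g)\le2e$. For the lower bound, suppose $\Phi(g)<e-1$. Then $e\ge2$ and $\Lambda(g)\le k+e$. Theorem~\ref{thm:low} with $q=2$ and $t=e-1$ yields two indistinguishable attacks with disjoint attack sets of size at least $e-1$, a contradiction.
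\end{proof}

Table~\ref{tab} evaluates the bounds for some finite parameters. The gain already occurs at $k=L=4$, where the intervals $\{1,2\},\{3\},\{4\}$ give seven measurements instead of eight.

\begin{table}[h]
\centering
\caption{Measurements needed for at most $L$ suspects.}
\label{tab}
\begin{tabular}{cc|c|cc}
$k$ & $L$ & $\mreg$ by \eqref{eq:mreg} & $\mnl\ge$, by \eqref{eq:mlow} & $\mnl\le$, by \eqref{eq:greedy}\\ \hline
10 & 10 & 20 & 14 & 17\\
100 & 100 & 200 & 149 & 166\\
100 & 200 & 150 & 117 & 131\\
100 & 1000 & 110 & 103 & 107
\end{tabular}
\end{table}

\section{CONCLUSION}
We studied how many suspects a subsystem with many inputs must report after one noise-free sampling step. For linear subsystems and sensitivity-based methods, the optimal number is $k\lceil k/(m-k)\rceil$. Suitably designed smooth measurements do better because they move the unavoidable ambiguity to small attacks, and a topological obstruction limits this effect for every locally Lipschitz model.

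The construction presupposes that the measurement function can be chosen, and we make no claim that a given physical plant realizes it. The nonlinear lower bound concerns guarantees for attacks with no minimal amplitude. We have not determined the optimal nonlinear constants, which lie in $[3/2,\pi^2/6]$ and $[1/4,1/2]$. By Remark~\ref{rem:sharp}, Theorem~\ref{thm:low} is nearly optimal for each single multiplicity $q$, which suggests that narrowing these intervals from below requires treating several multiplicities together.

\end{document}
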